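# FROZEN OSCILLATORS WITHOUT RECONSTRUCTION: A SHORT PROOF OF THE SPECOSS APPROXIMATION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forced harmonic oscillator records one sine coefficient of the history of its input. The frozen-spectrum theorem of SpecOSS says that $m$ oscillators per channel, at fixed harmonic-type frequencies and followed by a narrow ReLU network, approximate a causal operator at input resolution $O((\ln m)^2/m)$. The known proof reconstructs the input using Gevrey-class mollification and Jackson estimates of growing order, and then invokes an approximation theorem for deep networks. We give an elementary proof that reconstructs nothing. One weighted average shows that inputs with nearby states have nearby histories, and one telescoping sum gives a network that averages the outputs belonging to nearby states. No approximation theorem is quoted. The argument covers both harmonic-type spectra and their perturbations at once, and it improves the resolution to the optimal order $O(1/m)$.

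## 1 INTRODUCTION

An oscillatory state-space model compresses the past of a signal into the positions of finitely many oscillators. Its readout sees those positions rather than the signal, so its accuracy depends on how different two signals with nearly the same state can be. This question is most constrained when the frequencies are fixed in advance, as they may be in SpecOSS (Anonymous, 2027).

That paper proves three theorems. The first two are a Riemann-sum estimate for a linear memory kernel and its limiting form. The third, on frozen generated spectra, bounds the error of the layer and its readout against a nonlinear causal operator. It is the only one with a long proof, and we take it as the main theorem. Appendix A.5 covers the other two for completeness.

The existing proof builds an approximate inverse of the map from histories to states and then approximates that inverse, composed with the target, by a network. We instead compare two inputs directly. If nearby states force nearby outputs, then any network that averages the outputs attached to nearby states is accurate.

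Our contributions are: (i) We bound a Lipschitz function by finitely many of its sine coefficients, without boundary conditions, using only the second moment of one positive kernel. (ii) We write down a narrow ReLU network that averages nearby labels of an arbitrary labelled set. (iii) From these two facts we derive the full theorem, with explicit constants, no logarithmic factor and no admissibility threshold on $m$.

## 2 RELATED WORK

**Approximation by oscillators.** Lanthaler et al. (2023) observed that oscillators compute a windowed sine transform. They proved universality, without a rate, by mollification, Fourier inversion and quadrature, and Rusch & Rus (2025) applied this to linear oscillatory layers. The closest work to ours is the quantitative theorem of Huang et al. (2025), restated with the same rate by Huang et al. (2026). Its proof mollifies a discontinuous odd extension of the history, controls derivatives of all orders, applies a Jackson estimate of order $\lfloor\ln m\rfloor$ and optimises the mollifier width. It then bounds the Lipschitz constants of a decoder and applies Theorem 1 of Hanin (2019). SpecOSS imports these steps and adds a reflection argument and a perturbation lemma. We know of no shorter earlier proof. Separating inputs by linear filters, rather than recovering them, is the idea behind the qualitative theorem of Boyd & Chua (1985).

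**Positive kernels.** Lemma 1 is an interval analogue of the inequality of Bohr (1935) for functions without low frequencies. Its proof uses the Fejér–Korovkin kernel (Korovkin, 1960). Obtaining a nonnegative sine polynomial as $\sin\theta$ times a nonnegative cosine polynomial is classical; see Rogosinski & Szegő (1950) and Dimitrov & Merlo (2002) for this circle of ideas. Dividing a smoothed weighted signal by the smoothed weight is known as normalised convolution (Knutsson & Westin, 1993).

**Narrow networks.** Carrying the input through every layer and computing a running maximum in one neuron are devices of Hanin (2019) and Hanin & Sellke (2017). We combine them with a variant of the telescoping partition of unity in Rudin (1987, Theorem 2.13). Hernandez & Zuazua (2026) construct explicit narrow networks from cellwise values. Their networks match those values outside a small exceptional set, whereas we need a uniform bound.

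## 3 BACKGROUND

**Oscillator layer.** The input $u:[0,T]\to\mathbb R^H$ drives $x''=-Ax+Bu$ from rest. Each of the frequencies $\tilde\omega_1,\dots,\tilde\omega_m$ occurs once per channel $h$. As in SpecOSS, we choose $B$ so that $x_{n,h}''=-\tilde\omega_n^2x_{n,h}+\tilde\omega_nu_h$. Variation of constants gives

$$x^u_{n,h}(t)=\int_0^t u_h(t-\tau)\sin(\tilde\omega_n\tau)\,d\tau. \tag{1}$$

**Readout.** The readout receives $(x^u(t),u(0),t)$, a vector of dimension $d=H(m+1)+1$. A ReLU network of depth $H_\Pi+1$ consists of $H_\Pi$ hidden layers and a final affine map. Its width is the size of its hidden layers. We write $a_+=\max\{a,0\}$.

**Discretisation.** A mode with frequency $\omega$, step $\Delta t$ and input row $b^\top$ is updated by

$$z_j=z_{j-1}+\Delta t\,(-\omega^2x_*+b^\top u_j),\qquad x_j=x_{j-1}+\Delta t\,z_j. \tag{2}$$

Here $x_*=x_j$ in the implicit scheme (IM) and $x_*=x_{j-1}$ in the implicit–explicit scheme (IMEX).

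## 4 APPROXIMATION BY COMPARING INPUTS

### 4.1 Two averages

**Averaging over the past.** Every sine vanishes at lag zero, while the history need not. The odd extension of the history therefore jumps, which is why earlier proofs mollify it. We look instead for a probability density in the span of the available sines that is concentrated near a prescribed lag. The sine coefficients determine the average of the history against this density. Concentration makes that average close to the value at the lag, and positivity bounds the coefficients of the density, which gives stability (Lemma 1, Appendix A.1).

**Averaging over examples.** We divide the domain of the readout into cells and keep one example from each occupied cell. The network visits the examples in turn and maintains a clipped distance to the nearest one seen so far. The successive decreases of this distance sum to one, so they can serve as averaging weights (Lemma 2, Appendix A.2). The labels need not be a function of the state, so no decoder has to be defined.

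### 4.2 Theory

We use the $\ell^1$ norm on $\mathbb R^H$, any norm on $\mathbb R^q$, and $\|u\|=\sup_t|u(t)|$.

**Assumptions.** **(F1)** (inputs) Every channel of every $u\in K$ is bounded by $B_K>0$ and is Lipschitz with constant $L_K>0$. **(F2)** (target) The operator $\Phi:C^0([0,T];\mathbb R^H)\to C^0([0,T];\mathbb R^q)$ is causal and satisfies $\|\Phi[u]-\Phi[v]\|\le\phi_\Phi(\|u-v\|)$ for a nondecreasing modulus $\phi_\Phi$. For $u\in K$, the output $\Phi[u]$ is $D$-Lipschitz in time. **(F3)** (spectrum) For some $\delta\in\{0,\frac12\}$,

$$|\tilde\omega_n-\omega_n|\le\Delta_n,\qquad \omega_n=\frac{(n+\delta)\pi}{2T},\qquad n=1,\dots,m.$$

These follow from the hypotheses of SpecOSS. In particular, (F2) is contained in Assumptions 3, 5 and 6 of Huang et al. (2025), which SpecOSS adopts. The unperturbed spectrum is the case $\Delta_n=0$.

**Theorem 1** (Frozen spectra; proof in Appendix A.3). *Assume (F1)–(F3), let $m\ge3$ and $H_\Pi\ge1$, and put*

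$$\varepsilon_m=HL_KT\min\Big\{1,\frac{32}{m}\Big\},\qquad C_m=10Hm\,(5B_K+L_KT)\,\frac{\phi_\Phi(\varepsilon_m)}{\varepsilon_m}+5DT.$$

1. *(approximation and spectrum deviation) There is a ReLU network $\Pi$ of depth $H_\Pi+1$ and width $d+q+2$ such that, for all $u\in K$ and $t\in[0,T]$,*

$$\big|\Phi[u](t)-\Pi(x^u(t),u(0),t)\big|\le\phi_\Phi\Big(3\varepsilon_m+2HB_KT\sum_{n=1}^m\Delta_n\Big)+C_mH_\Pi^{-1/d}. \tag{3}$$

2. *(timesteps) For any frequencies $\tilde\omega_n\ge\omega_n$, take $\Delta t_n=\omega_n/\tilde\omega_n$ and multiply the corresponding rows of $B$ by $\Delta t_n^{-2}$. Under both IM and IMEX, the positions then coincide with those of the spectrum $(\omega_n)$ at unit step.*

**Interpretation.** Theorem 3 of SpecOSS asserts the timestep statement and, for admissible $m\ge3$ and width $q(d+3)$, the error bound

$$\phi_\Phi\Big(\frac{32c_KHL_KT(\ln m)^2}{m}+4HB_KT\sum_{n=1}^m\Delta_n\Big)+\varepsilon_\Pi, \tag{4}$$

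where $c_K>1$ and $\varepsilon_\Pi$ decays as $H_\Pi^{-1/d}$. Theorem 1 implies this:

- The width fits, since $q(d+3)-(d+q+2)=(q-1)(d+2)\ge0$.
- The argument of $\phi_\Phi$ is smaller, since $\min\{3m,96\}\le32(\ln m)^2$. For $3\le m\le5$ use $\ln m>1$, and for $m\ge6$ use $(\ln m)^2>3$.
- The readout term has the required decay and does not depend on the $\Delta_n$. This holds for every modulus $\phi_\Phi$, Lipschitz or not.

No choice of frequencies improves the order $1/m$ (Proposition 1, Appendix A.4).

**Remark 1** (The readout constant). In its proof, SpecOSS writes $\varepsilon_\Pi=B_\Omega d^2(H_\Pi/2)^{-1/d}\sum_jL_{\psi_j}$. Here $B_\Omega$ bounds the sides of the domain of a decoder $\Psi$, whose component $\psi_j$ is $L_{\psi_j}$-Lipschitz in each argument. Theorem 1 needs no decoder, but this expression is not lost. For any such $\Psi$, Lemma 2 applied to its graph approximates it within $5dB_\Omega H_\Pi^{-1/d}\sum_jL_{\psi_j}$ in $\ell^1$, which is no larger because $d\ge5$.

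**Remark 2** (The half-integer spectrum). For $\delta=\frac12$, the reflected Fourier series used in SpecOSS contains the frequency $\pi/(4T)$. This corresponds to $n=0$ and is absent from the layer. Our proof uses only $n\ge1$.

## 5 CONCLUSION

The frozen-spectrum theorem follows from two averaging arguments, one over lags and one over examples. They replace the mollifier, the high-order Jackson estimate, the reflection, the decoder and the quoted network theorem, and they yield the optimal order in the number of oscillators.

## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been checked in a proof assistant.

# TECHNICAL APPENDICES

## A THEORY AND PROOFS

Appendices A.1–A.3 contain the entire proof of Theorem 1. Appendices A.4 and A.5 are independent of it.

### A.1 Sine coefficients control a Lipschitz function

**Lemma 1.** *Let $m\ge2$ and let $\omega_n$ be as in (F3). Every $L$-Lipschitz function $f:[0,T]\to\mathbb R$ satisfies*

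$$\|f\|\le LT\min\Big\{1,\frac{32}{m}\Big\}+S,\qquad S=\frac2T\sum_{n=1}^m\Big|\int_0^Tf(\tau)\sin(\omega_n\tau)\,d\tau\Big|.$$

*Proof.* Rescale time so that $T=\pi$ and $\omega_n=(n+\delta)/2$. Put $N=\lfloor m/2\rfloor$ and

$$w(\theta)=\cos(\delta\theta/2)\sin\theta.$$

This weight is positive on $(0,\pi)$. It is $1$-Lipschitz, being the mean of the two functions $\sin((1\pm\delta/2)\theta)$.

**A weighted average.** Let $Y$ be a random point of $[0,\pi]$ whose density $Q$ is a cosine polynomial of degree less than $N$. Then $p=wQ/\mathbb E\,w(Y)$ is a probability density of the form

$$p(\theta)=\cos(\delta\theta/2)\sum_{k=1}^Nb_k\sin k\theta,\qquad |b_k|=\frac2\pi\Big|\int_0^\pi\frac{p(\theta)\sin k\theta}{\cos(\delta\theta/2)}\,d\theta\Big|\le\frac{2}{\pi\cos(\delta\pi/2)}.$$

The product $\cos(\delta\theta/2)\sin k\theta$ equals $\sin\omega_{2k}\theta$ if $\delta=0$, and $\frac12(\sin\omega_{2k}\theta+\sin\omega_{2k-1}\theta)$ if $\delta=\frac12$. In both cases $p$ is a combination of $\sin\omega_1\theta,\dots,\sin\omega_m\theta$ with coefficients of modulus at most $2/\pi$. Hence $|\int_0^\pi fp|\le S$, and for every $s\in[0,\pi]$,

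$$|f(s)|\le S+L\int_0^\pi|\theta-s|\,p(\theta)\,d\theta=S+L\,\frac{\mathbb E\big[w(Y)\,|Y-s|\big]}{\mathbb E\,w(Y)}. \tag{5}$$

Taking $Y$ uniform gives $\|f\|\le S+L\pi$, which settles $m\le32$. Now let $m>32$ and $\sigma=\pi^2/m$, so that $10\sigma<\pi$.

**Choice of $Y$.** Put $\alpha=\pi/(N+1)$ and $c_k=\sin k\alpha$. Let $V\in[-\pi,\pi]$ have the even Fejér–Korovkin density $J(\theta)\propto|\sum_{k=1}^Nc_ke^{ik\theta}|^2$. Since $c_0=c_{N+1}=0$ and $c_{k-1}+c_{k+1}=2c_k\cos\alpha$,

$$\mathbb E\cos V=\frac{\sum_{k=1}^Nc_kc_{k+1}}{\sum_{k=1}^Nc_k^2}=\cos\alpha,\qquad \mathbb EV^2\le\frac{\pi^2}{2}\,\mathbb E(1-\cos V)\le\frac{\pi^2\alpha^2}{4}\le\sigma^2.$$

Fold $s+V$ into $[0,\pi]$ by setting $Y=\arccos\cos(s+V)$. The density of $Y$ is $J(\theta-s)+J(\theta+s)$, a cosine polynomial of degree less than $N$. Folding is $1$-Lipschitz and fixes $s$, so $\mathbb E(Y-s)^2\le\sigma^2$ and $\mathbb E|Y-s|\le\sigma$.

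**The estimate.** If $s\in[5\sigma,\pi-5\sigma]$, then $w(s)\ge\frac1{\sqrt2}\cdot\frac2\pi\cdot5\sigma\ge2\sigma$. Using $|w(Y)-w(s)|\le|Y-s|$ in (5) gives

$$|f(s)|\le S+L\,\frac{w(s)\sigma+\sigma^2}{w(s)-\sigma}\le S+3L\sigma.$$

Every point of $[0,\pi]$ is within $5\sigma$ of such an $s$. Therefore $\|f\|\le S+8L\sigma\le S+32L\pi/m$. □

### A.2 A narrow network that averages nearby labels

**Lemma 2.** *Let $d\ge3$ and $H_\Pi\ge1$, and let $\mathcal G\subset[0,1]^d\times\mathbb R^q$ be any nonempty set. There is a ReLU network $\Pi$ of depth $H_\Pi+1$ and width $d+q+2$ such that, for every $(\zeta,y)\in\mathcal G$,*

$$\Pi(\zeta)\in\operatorname{conv}\big\{y':(\zeta',y')\in\mathcal G,\ |\zeta-\zeta'|_\infty\le5H_\Pi^{-1/d}\big\}.$$

*Proof.* Put $\gamma=H_\Pi^{1/d}$. If $\gamma\le4$, a constant network equal to any one label works. Otherwise let $k=\lceil\gamma/4\rceil\le\gamma/2$, and divide the cube into $k^d$ cells of side at most $4/\gamma$. Choose one pair of $\mathcal G$ over each occupied cell, and list these as $(\zeta_i,y_i)$, $i=1,\dots,M$. Starting from $\rho_0=5$, define

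$$g_i=\max\{4,\gamma|\zeta-\zeta_i|_\infty\},\qquad\lambda_i=(\rho_{i-1}-g_i)_+,\qquad\rho_i=\rho_{i-1}-\lambda_i,\qquad\Pi(\zeta)=\sum_{i=1}^M\lambda_iy_i.$$

Then $\rho_i=\min\{5,g_1,\dots,g_i\}$. If $\zeta$ lies in an occupied cell, some $g_i$ equals $4$, so $\sum_i\lambda_i=\rho_0-\rho_M=1$. Also, $\lambda_i>0$ forces $g_i<5$ and hence $|\zeta-\zeta_i|_\infty<5/\gamma$. This proves the inclusion.

To compute $\Pi$, use $d+1+q$ neurons to carry $\zeta$, the current $\rho_i$ and the partial sum. These quantities are bounded on the cube, so they pass through a ReLU unchanged if a large constant is added before it and subtracted afterwards. One further neuron does the work. The number $g_i$ is the maximum of $4$ and $2d$ affine functions $\ell(\zeta)$, so it is obtained from $g=4$ by $2d$ updates $g\leftarrow\ell(\zeta)+(g-\ell(\zeta))_+$, one per layer. One more layer gives $\lambda_i$, and all other operations are affine. The total is $(2d+1)M\le(2k)^d\le H_\Pi$ hidden layers. Layers that only carry values bring it to exactly $H_\Pi$. □

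### A.3 Proof of Theorem 1

**Part 1 (approximation and spectrum deviation).** By (1), the vectors $(x^u(t),u(0),t)$ with $u\in K$ and $t\in[0,T]$ lie in the box

$$[-B_KT,B_KT]^{mH}\times[-B_K,B_K]^H\times[0,T].$$

Label each by $\Phi[u](t)$, map the box affinely onto $[0,1]^d$, and take $\Pi$ from Lemma 2. Put $r=5H_\Pi^{-1/d}$ and fix $(u,t)$. Then $\Pi(x^u(t),u(0),t)$ is a convex combination of values $\Phi[v](t')$ with $v\in K$ and, for all $n,h$,

$$|x^u_{n,h}(t)-x^v_{n,h}(t')|\le2B_KTr,\qquad|u_h(0)-v_h(0)|\le2B_Kr,\qquad|t-t'|\le Tr.$$

By convexity of the norm, it suffices to bound $|\Phi[u](t)-\Phi[v](t')|$ by the right side of (3) for each such $(v,t')$.

By (1), $x^v_{n,h}$ is $(B_K+L_KT)$-Lipschitz in time, so $|x^u_{n,h}(t)-x^v_{n,h}(t)|\le(3B_K+L_KT)Tr$. The function

$$f(\tau)=(u_h-v_h)\big((t-\tau)_+\big),\qquad\tau\in[0,T],$$

is $2L_K$-Lipschitz, is bounded by $2B_K$, and equals $u_h(0)-v_h(0)$ on $[t,T]$. Consequently

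$$\begin{aligned}\Big|\int_0^Tf(\tau)\sin\omega_n\tau\,d\tau\Big|&\le|x^u_{n,h}(t)-x^v_{n,h}(t)|+\int_t^T|f|\,d\tau+\int_0^t|f|\,|\sin\omega_n\tau-\sin\tilde\omega_n\tau|\,d\tau\\&\le(5B_K+L_KT)\,Tr+B_KT^2\Delta_n.\end{aligned}$$

Write $R=3\varepsilon_m+2HB_KT\sum_n\Delta_n$ and $\eta=2Hm(5B_K+L_KT)\,r$. Applying Lemma 1 and summing over the channels gives

$$\sup_{[0,t]}|u-v|\le R-\varepsilon_m+\eta\le R+\lfloor\eta/\varepsilon_m\rfloor\,\varepsilon_m.$$

Hold $u$ and $v$ constant after time $t$; by causality, their outputs at time $t$ are unchanged. The line segment in $C^0$ joining these two stopped inputs can be cut into one piece of length at most $R$ and $\lfloor\eta/\varepsilon_m\rfloor$ pieces of length at most $\varepsilon_m$. Apply the modulus to each piece, and then use the Lipschitz bound in time for the original $\Phi[v]$:

$$|\Phi[u](t)-\Phi[v](t')|\le\phi_\Phi(R)+\frac{\eta}{\varepsilon_m}\,\phi_\Phi(\varepsilon_m)+DTr=\phi_\Phi(R)+C_mH_\Pi^{-1/d}.$$

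**Part 2 (timesteps).** As in SpecOSS, rescale the velocity. With $\hat z=\Delta t\,z$, the update (2) becomes

$$\hat z_j=\hat z_{j-1}-(\Delta t\,\omega)^2x_*+\Delta t^2\,b^\top u_j,\qquad x_j=x_{j-1}+\hat z_j.$$

This recurrence depends only on $\Delta t\,\omega$ and $\Delta t^2b$. Both are the same for $(\omega,\Delta t,b)=(\tilde\omega_n,\Delta t_n,\Delta t_n^{-2}b_n)$ and for $(\omega_n,1,b_n)$. □

### A.4 The order $1/m$ is optimal

The following is the standard dimension count from the theory of $n$-widths (Pinkus, 1985).

**Proposition 1.** *Let $H=q=1$, let $K$ consist of all inputs satisfying (F1), and suppose $a=L_KT/(4(m+1))\le B_K$. There is a target satisfying (F2) with $\phi_\Phi(r)=r$, independent of $m$, on which every layer of $m$ real oscillators with any readout of $(x(t),u(0),t)$ has worst-case error at least $a/2$.*

*Proof.* Take $\Phi[u](t)=(2t/T-1)_+^2\min\{B_K,\max_{[0,T/2]}|u|\}$. Place $m+1$ tent functions of slope $L_K$ and height $a$ side by side in $[0,T/2]$. The map $u\mapsto x^u(T)\in\mathbb R^m$ is linear, so it annihilates some combination $u$ of the tents whose largest coefficient has modulus one. This $u$ belongs to $K$. At time $T$ the readout cannot distinguish it from the zero input, yet the two targets differ by $a$. □

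### A.5 The two kernel theorems

We record the argument of SpecOSS for its Theorems 1 and 2, and claim no simplification here. Let $\nu$ be $L_\nu$-Lipschitz and bounded by $\bar\nu$ on $[\omega_{\min},\omega_{\max}]$, with $\omega_{\min}>0$. Partition this band into cells $\mathcal I_k$ of width at most $h_m$, with arbitrary nodes $\omega_k\in\mathcal I_k$. For $t\le T$, the product rule shows that $F_t(\omega)=\nu(\omega)\sin(\omega t)/\omega$ is Lipschitz with constant

$$\Lambda=L_\nu\min\{T,\omega_{\min}^{-1}\}+\bar\nu\,(T\omega_{\min}^{-1}+\omega_{\min}^{-2}).$$

Integrating $|F_t(\omega)-F_t(\omega_k)|\le\Lambda h_m$ over each cell gives

$$\Big|\int_{\omega_{\min}}^{\omega_{\max}}F_t\,d\omega-\sum_k|\mathcal I_k|\,F_t(\omega_k)\Big|\le(\omega_{\max}-\omega_{\min})\,h_m\Lambda,$$

which is the first theorem. The sum lies in the span of the functions $\sin(\omega_kt)/\omega_k$, so letting $h_m\to0$ gives the second.

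For the Sturm–Liouville spectra $\lambda_k=2k+1,\ k,\ k(k+1),\ k^2$, the increments of $\sqrt{\lambda_k}$ are bounded. Midpoint cells around the normalised frequencies $\sqrt{\lambda_k/\lambda_{m-1}}$ therefore have $h_m=O(\lambda_{m-1}^{-1/2})$, and flooring at $\omega_{\min}$ widens no gap. This is $O(m^{-1/2})$ for the first two spectra and $O(m^{-1})$ for the last two.
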